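\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\prox}{prox}

\title{Exact minimax rates for nonconvex composite optimization
with an inexact oracle of degree $q$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how small the gradient mapping of a nonconvex composite problem can be
made with $N$ calls to the inexact oracle of degree $q$ of Nabou, Glineur and
Necoara. We sharpen their main estimate for all $q\in[0,2)$. For $q\le1$ the new
bound is the exact minimax error of deterministic methods, constant included,
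for every $N$ and every sequence of oracle accuracies. For constant accuracy it
is also exact for randomized methods, and a method that knows no problem
parameter attains it with only $\mathcal O(N^{2/3}\log N)$ additional calls.
The threshold $q=1$ is sharp. For $q>1$ our bound has the optimal order, but on
unconstrained problems a randomized extrapolation scheme beats every choice of
stepsizes in the gradient method.
\end{abstract}

\section{Introduction}
In many applications a first-order method receives only an approximate
gradient, obtained for instance from a subsample or from an inner solver. One
then wants to know which accuracy can still be guaranteed, and by which method.
We study this question for the composite problem
\begin{equation}\label{eq:prob}
\min_{x\in\R^n} f(x):=F(x)+h(x),
\end{equation}
where $h$ is proper, closed and convex with a computable proximal operator,
$F:\R^n\to\R$ may be nonconvex and nonsmooth, and a point $x_0$ with
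$f(x_0)-\inf f\le\Delta$ is given.

For convex $F$, Devolder, Glineur and Nesterov \cite{DGN} modelled inexactness
by adding a constant $\delta$ to the usual quadratic upper bound with curvature
$L$. Dvurechensky \cite{Dvu} treated nonconvex $F$ and obtained the rate
$\mathcal O(1/N+\delta)$ for the squared norm of the gradient mapping. Nabou,
Glineur and Necoara \cite{NGN} replaced $\delta$ by $\delta\|x-y\|^q$, with
$q\in[0,2)$. From their main theorem on the inexact proximal gradient method
(I-PGM) they derive the rates $\mathcal O(N^{-1}+\delta^{2/(2-q)})$ for $q<1$
and $\mathcal O(N^{-1}+\delta N^{-q/2}+\delta^2N^{-(q-1)})$ for $q\ge1$.
Backtracking versions for convex problems, which take $\delta$ and $q$ as input,
appear in \cite{ASG}.

The related lower bounds that we know are of two kinds. Those valid for all
methods are sharp up to constant factors, see \cite{CDHS} for Lipschitz
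gradients and \cite{ZLS} for H\"older gradients. Those with exact constants
concern one specific method, such as gradient descent with exact gradients
\cite{RGP}. In smooth convex minimization, by contrast, the minimax error is
known exactly \cite{Dro}. This leads to the following question: what is the best
guarantee that any method can offer with an oracle of degree $q$, and does I-PGM
achieve it?

For constant $\delta$, our answer is expressed through the number
\begin{equation}\label{eq:gamma}
\gamma_N:=\min_{r>0}\Big\{\frac{\Delta}{Nr}+\frac{Lr}{2}+\delta r^{q-1}\Big\}.
\end{equation}
We first prove a bound for I-PGM with arbitrary accuracies $\delta_k$
(Theorem~\ref{th:up}). It is never larger than the main estimate of \cite{NGN},
it can be arbitrarily smaller, and it equals $\gamma_N$ for constant accuracy.
For $q>1$ this replaces the rate $N^{-(q-1)}$ by $N^{-2(q-1)/q}$. Our main
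result is that for $q\le1$ this bound is \emph{exactly} the minimax error over
all deterministic methods (Theorem~\ref{th:det}), and that $\gamma_N$ cannot be
improved by randomization (Theorem~\ref{th:rand}). For $q>1$ the answer changes:
no choice of stepsizes takes I-PGM below $\gamma_N$, but when $h=0$ a randomized
method does go below it (Theorem~\ref{th:beat}). We do not determine the exact
constant in that range. Finally, a method that knows none of
$q,\delta,L,\Delta$ reaches the accuracy $\gamma_N$ with $(1+o(1))N$ calls
(Theorem~\ref{th:adapt} and Corollary~\ref{cor:adapt}).

\section{Notations and preliminaries}
The space $\R^n$ carries the Euclidean inner product and norm, and
$t_+=\max\{t,0\}$. For $x\in\dom h$, $g\in\R^n$ and $a>0$, the \emph{gradient
mapping} is
\[
G_a(x,g):=\frac{x-x^+}{a},\qquad x^+:=\prox_{ah}(x-ag),
\]
where $\prox_{ah}(w)$ minimizes $ah(\cdot)+\frac12\|\cdot-w\|^2$. The optimality
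condition of this minimization reads $G_a(x,g)-g\in\partial h(x^+)$. Thus $G_a$
is the vector denoted $g_k+p_{k+1}$ in \cite{NGN}, and it equals $g$ when $h=0$.
We will use the standard monotonicity property \cite[Theorem 10.9]{Beck}:
\begin{equation}\label{eq:mono}
\|G_b(x,g)\|\le\|G_a(x,g)\|\qquad\text{for } b\ge a>0 .
\end{equation}
For $q\in[0,2)$, $L>0$ and $\delta\ge0$ we set
\[
\omega(t):=\frac L2t^2+\delta t^q\quad(t>0),\qquad\omega(0):=0,
\]
and we write $\omega_k$ when the parameters are $(\delta_k,L_k)$. The function
$s\mapsto\omega(\sqrt s)$ is concave, and
\begin{equation}\label{eq:scale}
\omega(ct)\le c^2\omega(t)\qquad\text{for } c\ge1,\ t\ge0 .
\end{equation}
Throughout, $\Delta>0$ and $N\ge1$.

\section{Inexact oracle of degree $q$ and minimax error}
In this section we recall the oracle, define the minimax error and collect the
properties of $\gamma_N$ that we need.

\begin{definition}[\cite{NGN}]\label{def:oracle}
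A $(\delta,L)$-oracle of degree $q$ for $F$ returns, at each $y\in\dom h$, the
value $F(y)$ and a vector $g(y)$ such that
\begin{equation}\label{eq:oracle}
F(x)\le F(y)+\langle g(y),x-y\rangle+\omega(\|x-y\|)\qquad\forall x\in\dom h .
\end{equation}
\end{definition}

A \emph{method} knows $h$, $x_0$ and all parameters. It queries points
$y_0,\dots,y_{N-1}\in\dom h$, each an arbitrary function of the previous answers
and, if the method is randomized, of a random seed. Call $k$ is answered by a
$(\delta_k,L_k)$-oracle, which returns $F(y_k)$ and $g_k$. In the randomized
setting all maps are assumed measurable.

\begin{definition}
Fix a reference stepsize $\alpha>0$. The \emph{error} of a run is
$\min_{k<N}\|G_\alpha(y_k,g_k)\|$. The \emph{minimax error} is
\[
\mathcal E_N(\alpha):=\sup_{n,\,h,\,x_0}\ \inf_{\text{deterministic methods}}\
\sup_{F,\ \text{oracles}}\ \min_{k<N}\|G_\alpha(y_k,g_k)\|,
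\]
where $F$ is subject to $f(x_0)-\inf f\le\Delta$. We denote by $\mathcal R_N$
the same quantity for $h=0$, randomized methods and the expected error.
\end{definition}

The usual reference stepsize is $\alpha=1/L$. By \eqref{eq:mono}, a smaller
$\alpha$ gives a more demanding criterion.

\begin{lemma}\label{lem:gamma}
The minimum in \eqref{eq:gamma} is attained only at the positive root $r_N$ of
\begin{equation}\label{eq:rN}
\frac L2r^2+(q-1)\delta r^q=\frac\Delta N .
\end{equation}
We have $\gamma_N=\omega'(r_N)$ and
$\alpha_N:=r_N/\gamma_N=(L+q\delta r_N^{q-2})^{-1}\le1/L$. Moreover,
\begin{equation}\label{eq:major}
\omega(t)\le\frac{t^2}{2\alpha_N}+B_N\quad\forall t\ge0,\qquad
B_N:=\frac{\alpha_N\gamma_N^2}{2}-\frac\Delta N .
\end{equation}
If $q\le1$, then $\mu:=2\Delta/(Nr_N^2)$ and $\tau:=(2-q)\delta r_N^{q-1}$
satisfy
\begin{equation}\label{eq:minor}
\mu r_N+\tau=\gamma_N,\qquad\frac\mu2t^2+\tau t\le\omega(t)\quad\forall t\ge0 .
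\end{equation}
\end{lemma}

\begin{proof}
The function minimized in \eqref{eq:gamma} is $(\Delta/N+\omega(r))/r$. It tends
to infinity at $0$ and at $\infty$, and its critical points solve
$r\omega'(r)-\omega(r)=\Delta/N$, which is \eqref{eq:rN}. The left side of
\eqref{eq:rN} equals $r^q(\frac L2r^{2-q}+(q-1)\delta)$. It is positive on a
half-line and strictly increasing there, so the root $r=r_N$ is unique and
$\gamma_N=\omega'(r)$.

The tangent to $s\mapsto\omega(\sqrt s)$ at $r^2$ gives
$\omega(t)\le\omega(r)+(t^2-r^2)/(2\alpha_N)$. Since
$\omega(r)=\gamma_Nr-\Delta/N$, this is \eqref{eq:major}.

Let $q\le1$. By \eqref{eq:rN}, $\mu=L-2(1-q)\delta r^{q-2}$, which gives the
equality in \eqref{eq:minor}. For $s=t/r>0$,
\[
\omega(t)-\frac\mu2t^2-\tau t=\delta r^q\big(s^q+(1-q)s^2-(2-q)s\big)\ge0
\]
by the arithmetic-geometric mean inequality with weights $\frac1{2-q}$ and
$\frac{1-q}{2-q}$.
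\end{proof}

\begin{example}[Degree below one]
For $q=0$ we get $\gamma_N^2=2L(\Delta/N+\delta)$. For every $q<1$, the sequence
$\gamma_N$ decreases to
\[
\inf_{r>0}\frac{\omega(r)}r
=(2-q)\,\delta^{\frac1{2-q}}\Big(\frac L{2-2q}\Big)^{\frac{1-q}{2-q}} .
\]
\end{example}

\begin{example}[Degree one]
This case covers smooth functions whose gradient is computed with an error of
norm at most $\delta$ \cite{NGN}. Here $\gamma_N=\delta+\sqrt{2L\Delta/N}$.
\end{example}

\begin{example}[Degree above one]\label{ex:high}
Let $q>1$ and $\delta>0$. Taking for $r$ the smaller of $\sqrt{2\Delta/(LN)}$
and $(\Delta/(\delta N))^{1/q}$ in \eqref{eq:gamma} gives
\[
\gamma_N\le\sqrt{\frac{2L\Delta}N}
+2\delta^{\frac1q}\Big(\frac\Delta N\Big)^{\frac{q-1}q}.
\]
\end{example}

\section{Inexact proximal gradient method}
We now compare the method of \cite{NGN} with the minimax error. We allow zero
stepsizes, so that a poor answer can be discarded.

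\begin{algo}[I-PGM]
Given $x_0$, for $k=0,\dots,N-1$ do:
\begin{enumerate}
\item Obtain $g_k$ from a $(\delta_k,L_k)$-oracle at $x_k$ and choose $a_k\ge0$.
\item Set $x_{k+1}=\prox_{a_kh}(x_k-a_kg_k)$ if $a_k>0$, and $x_{k+1}=x_k$
otherwise.
\end{enumerate}
\end{algo}

Let $g$ be an oracle vector at $x$ and $G=G_a(x,g)$. Adding \eqref{eq:oracle} to
the subgradient inequality $h(x^+)\le h(x)+\langle G-g,x^+-x\rangle$, we obtain
\begin{equation}\label{eq:descent}
f(x)-f(x^+)\ge a\|G\|^2-\omega(a\|G\|).
\end{equation}

\subsection{Nonconvex convergence analysis}
Fix $\alpha>0$. We measure the worth of call $k$ at the level $\eps>0$ by
\begin{equation}\label{eq:Dk}
D_k(\eps):=\max_{0\le a\le\alpha}\{a\eps^2-\omega_k(a\eps)\}\ \ge0 .
\end{equation}
The maximum is attained because $\omega_k$ is lower semicontinuous.

\begin{theorem}\label{th:up}
Let $q\in[0,2)$, $\delta_k\ge0$ and $L_k>0$. The equation
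\begin{equation}\label{eq:root}
\sum_{k=0}^{N-1}D_k(\eps)=\Delta
\end{equation}
has a unique positive solution $\eps_N$. If $a_k$ is the smallest maximizer in
\eqref{eq:Dk} for $\eps=\eps_N$, then I-PGM satisfies
\[
\min_{k<N}\|G_\alpha(x_k,g_k)\|\le\min_{k:\,a_k>0}\|G_{a_k}(x_k,g_k)\|\le\eps_N .
\]
\end{theorem}

\begin{proof}
Each $D_k$ is continuous. Indeed, for $q>0$ it is the maximum of a jointly
continuous function over a compact set, and for $q=0$ it has the form
$(c\eps^2-\delta_k)_+$. Further, $D_k(\eps)\le\alpha\eps^2$, and $D_k(\eps)>0$
for large $\eps$ because $q<2$. By \eqref{eq:scale},
$D_k(c\eps)\ge c^2D_k(\eps)$ for $c\ge1$. Hence $\eps_N$ exists and is unique.

Note that $a_k>0$ exactly when $D_k(\eps_N)>0$, which happens for at least one
$k$. Suppose that $\|G_{a_k}(x_k,g_k)\|=c_k\eps_N$ with $c_k>1$ for all such
$k$. For these indices, \eqref{eq:descent} and \eqref{eq:scale} give
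\[
f(x_k)-f(x_{k+1})\ge c_k^2\big(a_k\eps_N^2-\omega_k(a_k\eps_N)\big)>D_k(\eps_N).
\]
The other iterations leave $f$ unchanged. Summing, we get
$f(x_0)-f(x_N)>\Delta$, a contradiction. This proves the second inequality, and
the first follows from \eqref{eq:mono}.
\end{proof}

\begin{corollary}\label{cor:const}
If $\delta_k=\delta$, $L_k=L$ and $\alpha\ge\alpha_N$ (for instance
$\alpha=1/L$), then $\eps_N=\gamma_N$ and $a_k=\alpha_N$ for all $k$.
\end{corollary}

\begin{proof}
By \eqref{eq:gamma}, $\gamma_Nr-\omega(r)\le\Delta/N$ for all $r\ge0$, with
equality only at $r=\alpha_N\gamma_N$. Hence $D_k(\gamma_N)=\Delta/N$.
\end{proof}

\begin{remark}
Let $\rho>0$ and $b_k=\frac{2-q}2\delta_k^{2/(2-q)}\rho^{-q/(2-q)}$. For
stepsizes $\bar a_k\le1/(L_k+q\rho)$, Theorem 1 of \cite{NGN} bounds the
smallest squared norm of the gradient mapping by
\[
\bar\eps^{\,2}=\frac{2(\Delta+\sum_kb_k)}{\sum_k\bar a_k}.
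\]
(The factor $2$ is missing from the displayed statement there, but it is present
in the proof and in the subsequent results.) Since
$\omega_k(t)\le\frac{L_k+q\rho}2t^2+b_k$, for $\alpha\ge\max_k\bar a_k$ we have
$D_k(\bar\eps)\ge\bar a_k\bar\eps^{\,2}/2-b_k$. Therefore $\eps_N\le\bar\eps$.
The ratio is unbounded: if $N\ge2$ and a single $\delta_k$ tends to infinity,
then $\bar\eps\to\infty$ uniformly in $\rho$ and in the stepsizes, while
$\eps_N$ stays bounded.

For constant parameters, the upper bound $\gamma_N$ can also be extracted from
$\bar\eps$, by taking $\rho=\delta r_N^{q-2}$. The choices of $\rho$ in
\cite[Corollary 1]{NGN} give $\gamma_N$ for $q\in\{0,1\}$. For $q>1$ they give
the squared rate $N^{-(q-1)}$, whereas Example~\ref{ex:high} gives
$N^{-2(q-1)/q}$, the rate known for exact H\"older gradients \cite{Dvu}.
\end{remark}

\subsection{Exact optimality for $q\le1$}
We show that Theorem~\ref{th:up} leaves no room for improvement when $q\le1$.
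The proof uses a resisting oracle in the sense of \cite{NY}. The hard function
has one block of variables per call. Each block contains a concave kink, which
stays invisible until the corresponding call is made.

\begin{theorem}\label{th:det}
Let $q\in[0,1]$ and $L_k=L$. For every $N$, every $\alpha>0$ and all
$\delta_0,\dots,\delta_{N-1}\ge0$ we have
\[
\mathcal E_N(\alpha)=\eps_N .
\]
The lower bound holds in dimension $n=N(N+1)$.
\end{theorem}

\begin{proof}
By Theorem~\ref{th:up}, only the lower bound needs a proof. Put $\eps=\eps_N$
and $R=\alpha\eps$. Write $x=(x^0,\dots,x^{N-1})$ with $x^i\in\R^{N+1}$, take
$x_0=0$, and let
\[
h(x)=\eps\sum_i\|x^i\|\quad\text{if }\max_i\|x^i\|\le R,\qquad
h(x)=+\infty\quad\text{otherwise}.
\]
For unit vectors $u_i\in\R^{N+1}$, to be chosen below, define
\[
F(x)=\sum_i\chi_i(\langle u_i,x^i\rangle),\qquad
\chi_i(t)=\begin{cases}0,&t\le0,\\
\min\{0,\ \omega_i(t)-2\eps t\},&t>0.\end{cases}
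\]

\emph{Initial gap.} Let $x\in\dom h$ and $t=\langle u_i,x^i\rangle$. If $t\le0$,
block $i$ contributes a nonnegative amount to $f(x)$. Otherwise
$0<t\le\|x^i\|\le\alpha\eps$, and the contribution is at least
$\min\{0,\omega_i(t)-\eps t\}\ge-D_i(\eps)$. Since $f(0)=0$, equation
\eqref{eq:root} gives $f(0)-\inf f\le\Delta$.

\emph{Oracles.} The function $\chi_i(t)-\frac L2t^2$ is continuous, is concave
on $(-\infty,0]$ and has a global maximum at $0$. On $(0,\infty)$ it equals
$\min\{-\frac L2t^2,\ \delta_it^q-2\eps t\}$, which is concave because $q\le1$.
Hence it is concave on $\R$, and there are slopes $s_i(t)$, with $s_i(0)=0$,
such that
\begin{equation}\label{eq:chi1}
\chi_i(t')\le\chi_i(t)+s_i(t)(t'-t)+\frac L2(t'-t)^2\qquad\forall t,t'\in\R .
\end{equation}
The definition of $\chi_i$ gives a second upper bound at the origin:
\begin{equation}\label{eq:chi2}
\chi_i(t')\le\chi_i(0)-2\eps t'+\omega_i(|t'|)\qquad\forall t'\in\R .
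\end{equation}
At a point $y$, oracle $k$ returns the vector with blocks
$s_i(\langle u_i,y^i\rangle)u_i$, with one exception: if
$\langle u_k,y^k\rangle=0$, then block $k$ is $-2\eps u_k$. We sum
\eqref{eq:chi1} over the blocks, using \eqref{eq:chi2} instead for the
exceptional one. As $|\langle u_i,x^i-y^i\rangle|\le\|x^i-y^i\|$, we obtain
\eqref{eq:oracle} with $\omega_k$. Thus oracle $k$ is a $(\delta_k,L)$-oracle of
degree $q$.

\emph{Choice of the directions.} Consider any deterministic method. Once it has
selected $y_k$, choose $u_k$ orthogonal to the blocks $y_0^k,\dots,y_k^k$. This
is possible because $k+1<N+1$. Every later direction $u_i$, $i>k$, will be
orthogonal to $y_k^i$, so block $i$ contributes zero to $F(y_k)$ and to $g_k$.
The answer to call $k$ therefore depends only on $u_0,\dots,u_k$, and the run
constructed in this way is the run of the method on the final instance.

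\emph{Error.} Let $v=y_k^k$. Block $k$ of $y_k-\alpha g_k$ is $w=v+2Ru_k$, with
$v\perp u_k$, so $\|w\|\ge2R$. The proximal operator acts blockwise and maps $w$
to $\min\{R,\|w\|-R\}\,w/\|w\|=Rw/\|w\|$. Consequently,
\[
\alpha^2\|G_\alpha(y_k,g_k)\|^2\ge\Big\|\frac{Rw}{\|w\|}-v\Big\|^2
=R^2+\|v\|^2\Big(1-\frac{2R}{\|w\|}\Big)\ge\alpha^2\eps^2
\]
for every $k<N$, which completes the proof.
\end{proof}

The construction above relies on exact orthogonality. For randomized methods we
use instead the minorant \eqref{eq:minor}, together with the random rotation
technique of \cite{WS,CDHS}. From now on $\delta_k=\delta$ and $L_k=L$.

\begin{theorem}\label{th:rand}
If $q\in[0,1]$, then $\mathcal R_N=\gamma_N$ for every $N$. In particular, for
$\alpha\ge\alpha_N$, I-PGM with stepsize $\alpha_N$ is minimax optimal for
problem \eqref{eq:prob} among all randomized methods.
\end{theorem}

\begin{proof}
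The upper bound is Corollary~\ref{cor:const}. For the lower bound let $h=0$,
$x_0=0$, $r=r_N$ and $0<\eta<r/2$, and take $\mu,\tau$ from
Lemma~\ref{lem:gamma}. Given orthonormal $u_1,\dots,u_N\in\R^n$, write
$t_i=\langle u_i,x\rangle$ and set $F=\min_{0\le j\le N}\phi_j$, where
\begin{align*}
\phi_0(x)&=\frac\mu4\|x\|^2+\mu r^2,\\
\phi_j(x)&=\frac\mu2\|x\|^2-\mu r\sum_{i<j}|t_i|-\mu(r-\eta)|t_j|
+\mu(j-1)\eta^2,\qquad1\le j\le N .
\end{align*}
Then $F(0)=0$, and
$\phi_j\ge\mu\sum_{i\le j}(t_i^2/2-r|t_i|)\ge-N\mu r^2/2=-\Delta$. Moreover,
\begin{equation}\label{eq:diff}
\phi_{j+1}-\phi_j=\mu\big(\eta^2-\eta|t_j|-(r-\eta)|t_{j+1}|\big),
\qquad1\le j<N .
\end{equation}

\emph{Oracle.} Call $j$ active at $y$ if $\phi_j(y)=F(y)$. Let $j$ be the
smallest active index and let $v$ be the gradient of $\phi_j$ at $y$, where the
derivative of $|\cdot|$ at $0$ is taken to be $1$. The oracle returns
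$g=v+\tau v/\|v\|$, or $g=0$ if $v=0$. Since $\phi_j-\frac\mu2\|\cdot\|^2$ is
concave and $\|g-v\|\le\tau$, we have
\[
F(x)\le\phi_j(x)\le F(y)+\langle g,x-y\rangle+\tau\|x-y\|+\frac\mu2\|x-y\|^2 .
\]
By \eqref{eq:minor}, this is a $(\delta,L)$-oracle of degree $q$.

\emph{Blind points.} Put $R=5r\sqrt N$ and $\zeta=\eta^2/(2r)$. For $0\le k<N$,
say that $y$ is $k$-blind if $\|y\|\ge R$, or if $|t_i|\le\zeta$ at $y$ for all
$i>k$. In the first case only the index $0$ is active, because for $j\ge1$
\[
\phi_j(y)-\phi_0(y)\ge\mu\big(\|y\|^2/4-r\sqrt N\|y\|-r^2\big)>0 .
\]
In the second case \eqref{eq:diff} is positive for all $j\ge k+1$. In both cases
all active indices are at most $k+1$, so the answer is the one that the same
rule produces from $\phi_0,\dots,\phi_{k+1}$ alone.

We claim that at a $k$-blind point
\begin{equation}\label{eq:large}
\|g\|\ge\mu(r-2\eta)+\tau=\gamma_N-2\mu\eta .
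\end{equation}
If $j=0$, then $\phi_0(y)\le\phi_1(y)\le\frac\mu2\|y\|^2$, so $\|y\|\ge2r$ and
$\|v\|\ge\mu r$. If $1\le j<N$, then \eqref{eq:diff} is nonnegative, so
$|t_j|\le\eta$. If $j=N$, blindness gives $|t_N|\le\zeta\le\eta$. In the last
two cases $|\langle v,u_j\rangle|=\mu(r-\eta-|t_j|)\ge\mu(r-2\eta)>0$. Since
$\|g\|=\|v\|+\tau$, the claim follows.

\emph{Random directions.} Draw the orthonormal frame uniformly, independently of
the seed of the method. Consider the auxiliary run in which call $k$ is answered
from $\phi_0,\dots,\phi_{k+1}$ only. In this run $y_k$ is a function of the seed
and of $u_1,\dots,u_k$. Conditionally on these, each $u_i$ with $i>k$ is uniform
on the unit sphere of a subspace of dimension $n-k$, so the conditional mean of
$\langle u_i,y_k\rangle^2$ is at most $\|y_k\|^2/(n-k)$. Apply Markov's
inequality on the event $\|y_k\|<R$ and take a union bound over $i$ and $k$.
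With probability at least $1-p$, where
\[
p=\frac{N^2R^2}{\zeta^2(n-N)},
\]
every $y_k$ is $k$-blind. On this event the auxiliary run coincides with the
true run, by induction on $k$, and \eqref{eq:large} holds at every call. Hence
for some fixed frame the expected error is at least
$(1-p)(\gamma_N-2\mu\eta)$. Letting $n\to\infty$ and then $\eta\to0$ completes
the proof.
\end{proof}

\begin{remark}
The hard functions have concave kinks, as Definition~\ref{def:oracle} permits.
Theorems~\ref{th:det} and~\ref{th:rand} are exact under the hypotheses of the
main theorem of \cite{NGN}. They do not exclude better constants under
additional assumptions, such as a Lipschitz gradient, see \cite{RGP}.
\end{remark}

\subsection{Beyond the gradient method for $q>1$}
Let now $q\in(1,2)$, $\delta>0$ and $h=0$. The order of $\gamma_N$ as
$N\to\infty$ is still optimal. Indeed, by \cite[Corollary 8]{ZLS}, if
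$n\ge4+3/\nu$ and $\eps$ is small enough, a randomized method needs at least
$c_\nu\Delta H^{1/\nu}\eps^{-(1+\nu)/\nu}$ calls in the worst case to find, with
probability $1/2$, a point with $\|\nabla F\|<\eps$ when $\nabla F$ is
$\nu$-H\"older with constant $H$. For $\nu=q-1$ and $H=q\delta$, the exact
gradient of such a function satisfies \eqref{eq:oracle}.

We show that the constant, however, is no longer optimal. In this subsection we
write $\gamma=\gamma_N$, $r=r_N$, $a=\alpha_N$, $B=B_N$ and $D=\Delta/N$. First,
a one-dimensional example, of the kind used for smooth functions in
\cite{CGT}, shows that changing the stepsizes does not help.

\begin{lemma}\label{lem:steps}
For any stepsizes $a_0,\dots,a_{N-1}\ge0$ there is an instance on $\R$ on which
I-PGM has $|g_k|=\gamma_N$ for all $k<N$.
\end{lemma}

\begin{proof}
Define $\psi$ by $\psi(0)=0$ and $\psi'(t)=\omega'(\min\{t_+,r\})-\gamma$. It is
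convex, $\psi(t)\ge-\gamma t$ and $\min\psi=-D$. As $\omega'$ is increasing and
concave with $\omega'(0)=0$, we have $|\psi'(t)-\psi'(s)|\le\omega'(|t-s|)$.
Hence $\psi$ satisfies \eqref{eq:oracle} with $g=\psi'$. Starting from
$x_0=f_0=0$, put
\[
x_{k+1}=x_k+a_k\gamma,\qquad f_{k+1}=f_k+\psi(a_k\gamma),\qquad
F(x)=\min_{k<N}\{f_k+\psi(x-x_k)\}.
\]
Then $F\ge-ND=-\Delta$, and the derivative of any active piece is a valid oracle
vector. We have $f_k+\psi(x_j-x_k)\ge f_j$ for all $j,k<N$. For $j>k$ this
follows from the superadditivity of $\psi$ on $[0,\infty)$. For $j<k$ it follows
from $\psi(x_j-x_k)=\gamma(x_k-x_j)\ge f_j-f_k$. Thus piece $j$ is active at
$x_j$, so $F(x_0)=0$ and the oracle may return $g_j=-\gamma$ for every $j$.
\end{proof}

The improvement comes from the following observation. In the proof of
Theorem~\ref{th:rand} the descent proceeds along orthogonal directions, so $m$
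steps cover a distance $\sqrt m\,r$ and gain $mD$. For $q>1$ and large $m$ we
have $mD>\omega(\sqrt m\,r)$, and then it pays to continue in the direction of
the total displacement. If instead the steps are aligned, momentum pays. The
next scheme exploits both cases. It combines the exponential random scaling of
Zhang and Cutkosky \cite{ZC} with a pattern move as in Hooke and Jeeves
\cite{HJ}.

Let $m>(q-1)^{-2/(2-q)}$ be an integer, and set
\[
\kappa=\frac{\delta r^q\,(q-1-m^{q/2-1})}{Lr^2+q\delta r^q}\in(0,1),\qquad
\theta=\min\Big\{\frac\kappa{64m},\ \Big(\frac\kappa4\Big)^{\frac1{q-1}}\Big\},
\]
\[
\Omega(t)=\omega(\theta t)+\theta\omega(t),\qquad\bar t=\sqrt m\,r,\qquad
\lambda=\frac{\Omega'(\bar t)}{(1+\theta)\bar t},\qquad T=\frac1{2a\lambda}-m .
\]
Since $\Omega'(\bar t)\le2\theta\omega'(\bar t)$ and
$\omega'(\bar t)/\bar t\le\omega'(r)/r=1/a$, we have
\begin{equation}\label{eq:T}
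T+m\ge\frac1{4\theta}\ge16m .
\end{equation}

\begin{algo}[Gradient method with random extrapolation]\label{alg:rand}
Starting from $z=x_0$, repeat the following epoch $N/m$ times.
\begin{enumerate}
\item Set $w_0=0$. For $k=0,\dots,m-1$, put $\beta_k=\frac1{2(T+k+1)}$, draw an
independent exponential variable $s_k$ of mean one, and compute
\[
y_k=z+e^{\beta_ks_k}w_k,\qquad g_k=g(y_k),\qquad w_{k+1}=y_k-ag_k-z .
\]
\item Replace $z$ by $z^+=z+(1+\theta)w_m$.
\end{enumerate}
\end{algo}

\begin{theorem}\label{th:beat}
Let $q\in(1,2)$, $\delta>0$ and $h=0$, and let $m>(q-1)^{-2/(2-q)}$ divide $N$.
The average $S$ of $\E\|g_k\|^2$ over the $N$ calls of Algorithm~\ref{alg:rand}
satisfies
\[
S\le\Big(1-\frac{\theta\kappa}2\Big)\gamma_N^2 .
\]
In particular, $\mathcal R_N<\gamma_N$ for every $N>(q-1)^{-2/(2-q)}$.
\end{theorem}

\begin{proof}
By \eqref{eq:descent} and \eqref{eq:major}, every oracle vector $g$ at $y$
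satisfies
\begin{equation}\label{eq:gstep}
F(y-ag)\le F(y)-\frac a2\|g\|^2+B .
\end{equation}
The function $F$ is bounded below and, by \eqref{eq:oracle} at $x_0$, grows at
most quadratically. So \eqref{eq:gstep} gives $\|g(y)\|\le C(1+\|y\|)$ for some
constant $C$. Since $2\beta_k<1$, all iterates have finite second moments, and
all expectations below are finite.

As $\omega(t)=o(t)$ at $0$, inequality \eqref{eq:oracle} shows that $F$ is
locally Lipschitz. Applied on both sides of a point $y=z+tw$, it also shows that
the derivative of $t\mapsto F(z+tw)$ equals $\langle g(y),w\rangle$ whenever it
exists. Hence $\varphi(s)=F(z+e^{\beta_ks}w_k)$ is locally absolutely
continuous, with $|\varphi|+|\varphi'|=\mathcal O(e^{2\beta_ks})$ almost
everywhere. Integration by parts gives
$\int_0^\infty e^{-s}(\varphi-\varphi')\,ds=\varphi(0)$, that is,
\begin{equation}\label{eq:parts}
\E_{s_k}\big[F(y_k)-\beta_k\langle g_k,y_k-z\rangle\big]=F(z+w_k).
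\end{equation}
This is a multiplicative form of \cite[Lemma 3.1]{ZC}.

Let $\lambda_k=\frac1{2a(T+k)}$ and
$V_k=F(z+w_k)+\frac{\lambda_k}2\|w_k\|^2$. Then $\lambda_m=\lambda$,
$a\lambda_{k+1}=\beta_k$ and
$\lambda_{k+1}\E e^{2\beta_ks_k}=\lambda_{k+1}/(1-2\beta_k)=\lambda_k$.
Expanding $\|w_{k+1}\|^2$ and using \eqref{eq:gstep}, we get
\[
V_{k+1}\le F(y_k)-\beta_k\langle g_k,y_k-z\rangle
+\frac{\lambda_{k+1}}2\|y_k-z\|^2-\frac a2(1-\beta_k)\|g_k\|^2+B .
\]
By \eqref{eq:parts}, the first three terms on the right have conditional mean
$V_k$. Since $V_0=F(z)$, summation yields
\begin{equation}\label{eq:V}
\E[F(z)-V_m]\ge\frac a2\Big(1-\frac1{2T}\Big)\sum_{k<m}\E\|g_k\|^2-mB .
\end{equation}

Next, write \eqref{eq:oracle} at $y=z+w_m$ for $x=z^+$ and for $x=z$. No call is
needed, since we only use that an oracle vector exists there. Adding $\theta$
times the second inequality to the first cancels the linear terms:
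\[
F(z^+)+\theta F(z)\le(1+\theta)F(z+w_m)+\Omega(\|w_m\|).
\]
Concavity of $s\mapsto\Omega(\sqrt s)$ gives
$\Omega(t)\le\Omega(\bar t)+\frac{(1+\theta)\lambda}2(t^2-\bar t^{\,2})$. Hence
\[
F(z)-F(z^+)\ge(1+\theta)\Big(F(z)-V_m+\frac{\lambda mr^2}2\Big)-\Omega(\bar t).
\]
We insert \eqref{eq:V}, sum over the epochs and divide by $N$. This gives
$D\ge P(S)$, where
\[
P(s):=(1+\theta)\Big[\frac a2\Big(1-\frac1{2T}\Big)s-B+\frac{\lambda r^2}2\Big]
-\frac{\Omega(\bar t)}m .
\]
From $r=a\gamma$ and $a\gamma^2/2-B=D$ we obtain
\[
P(\gamma^2)=D+\theta\Big(D-\frac{\omega(\bar t)}m\Big)
-\frac{(1+\theta)m}{4T(T+m)}\,\gamma r-\frac{\omega(\theta\bar t)}m .
\]
By \eqref{eq:rN}, $D-\omega(\bar t)/m=\kappa\gamma r$. By \eqref{eq:T},
$T\ge(T+m)/2$, so the third term is at most $16m\theta^2\gamma r$ in absolute
value. Finally,
$\omega(\theta\bar t)\le\theta^qm\,\omega(r)\le\theta^qm\gamma r$. Therefore
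\[
P(\gamma^2)-P(S)\ge\theta\gamma r\,(\kappa-16m\theta-\theta^{q-1})
\ge\frac{\theta\kappa}2\,a\gamma^2 .
\]
The function $P$ is affine with slope in $(0,a]$, so
$\gamma^2-S\ge\theta\kappa\gamma^2/2$. The expected error is at most $\sqrt S$,
and the choice $m=N$ proves the last statement.
\end{proof}

\begin{remark}
For fixed $m$ and $N\to\infty$ we have $r_N\to0$ and
$\kappa\to(q-1-m^{q/2-1})/q$, so the relative gain does not vanish. It is
numerically very small, and we have not optimized it. Its role is to locate the
threshold. By Theorem~\ref{th:rand}, Lemma~\ref{lem:steps} and
Theorem~\ref{th:beat}, for $\delta>0$ and $h=0$ the best-tuned gradient method
is minimax optimal among randomized methods for all $N$ if and only if $q\le1$.
The exact values of $\mathcal E_N(\alpha)$ and $\mathcal R_N$ for $q>1$ remain
open.
\end{remark}

\subsection{Unknown parameters}
We return to general $h$ and $q\in[0,2)$. The stepsize $\alpha_N$ depends on
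$q,\delta,L$ and $\Delta$. The adaptive variant in \cite{NGN} estimates only
$\Delta$. The backtracking method of \cite{Dvu}, which also tolerates inexact
function values, estimates $L$ but takes the uncontrolled oracle error as input,
and its bound has leading term $4L\Delta/N$ instead of $2L\Delta/N$. The
following method needs none of the four parameters and keeps the exact constant.
It treats the stepsizes as the arms of a bandit problem and selects among them
optimistically, in the spirit of \cite{ACF}.

\begin{algo}[Adaptive I-PGM]\label{alg:adapt}
Given $x_0$, $\bar a>0$, $\eta\in(0,1)$ and an integer $0\le K<N$, assign the
score $+\infty$ to each stepsize $\bar a(1-\eta)^i$, $0\le i\le K$. For
$k=0,\dots,N-1$ do:
\begin{enumerate}
\item Pick a stepsize $a_k$ of highest score and compute
$z_k=\prox_{a_kh}(x_k-a_kg_k)$, where $g_k$ is the oracle vector at $x_k$.
\item Replace the score of $a_k$ by $d_k=f(x_k)-f(z_k)$.
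\item Set $x_{k+1}=z_k$ if $d_k>0$. Otherwise set $x_{k+1}=x_k$ and
$g_{k+1}=g_k$.
\end{enumerate}
\end{algo}

The pairs $(x_k,g_k)$, $k<N$, are obtained from $N$ oracle calls, made at
$x_0,z_0,\dots,z_{N-2}$. The last iteration is needed only in the analysis.

\begin{theorem}\label{th:adapt}
Let $M=N-K$ and assume that $\bar a(1-\eta)^K\le\alpha_M\le\bar a$. Then, for
every $\alpha\ge\alpha_M$, Algorithm~\ref{alg:adapt} satisfies
\[
\min_{k<N}\|G_\alpha(x_k,g_k)\|\le\frac{\gamma_M}{\sqrt{1-\eta^2}} .
\]
\end{theorem}

\begin{proof}
The grid contains a stepsize $a=c\,\alpha_M$ with $1-\eta\le c\le1$. We claim
that some iteration has $a_k=a$ and $d_k\le\Delta/M$. If not, the score of $a$
always exceeds $\Delta/M$. Any other stepsize that once yields
$d_k\le\Delta/M$ is then never picked again. There are $K$ other stepsizes, so
at least $M$ iterations have $d_k>\Delta/M$. Since $f(x_k)$ never increases, the
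total decrease exceeds $\Delta$, which is impossible.

At such an iteration let $G=G_a(x_k,g_k)$. By \eqref{eq:descent} and
\eqref{eq:major},
\[
\frac\Delta M\ge\frac{\alpha_M}2\,c(2-c)\|G\|^2-B_M,
\]
that is, $c(2-c)\|G\|^2\le\gamma_M^2$. Now $c(2-c)\ge1-\eta^2$, and
\eqref{eq:mono} completes the proof.
\end{proof}

\begin{corollary}\label{cor:adapt}
Take $\bar a=N$, $\eta=N^{-2/3}$ and $K=\lceil2N^{2/3}\ln N\rceil$. For any
fixed $q,\delta,L,\Delta$ and all sufficiently large $N$,
\[
\min_{k<N}\|G_{1/L}(x_k,g_k)\|\le\gamma_{N'},\qquad
N'=N-\mathcal O(N^{2/3}\log N).
\]
\end{corollary}

\begin{proof}
By \eqref{eq:rN}, $1/r_M=\mathcal O(M^{1/2})$ if $q\le1$ and
$1/r_M=\mathcal O(M^{1/q})$ if $q>1$. In both cases
$1/\alpha_M=L+q\delta r_M^{q-2}=o(M)$, the second term being zero for $q=0$.
Since $\bar a(1-\eta)^K\le1/N$ and $\alpha_M\le1/L$, Theorem~\ref{th:adapt}
applies for large $N$.

The sequence $r_j$ decreases, so
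$\gamma_jr_j=\Delta/j+\omega(r_j)\le C:=\Delta+\omega(r_1)$ for all $j$. Put
$N'=M-\lceil CN^{2/3}/\Delta\rceil$. Using $r=r_{N'}$ in the definition of
$\gamma_M$, we get
\[
\gamma_M\le\gamma_{N'}-\frac{\Delta(M-N')}{MN'r_{N'}}
\le\gamma_{N'}\Big(1-\frac{\Delta(M-N')}{CN^2}\Big)\le(1-\eta^2)\gamma_{N'} .
\]
The statement now follows from Theorem~\ref{th:adapt}.
\end{proof}

Hence, for $q\le1$, Algorithm~\ref{alg:adapt} with $N$ calls and no knowledge of
the parameters has a guarantee at least as good as that of any randomized method
that knows all of them and makes $N-\mathcal O(N^{2/3}\log N)$ calls.

\end{document}
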